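\documentclass{article}
\usepackage[a4paper,top=2.54cm,bottom=2.54cm,left=3.17cm,right=3.17cm]{geometry}
\usepackage[tworuled,linesnumbered,noline,noend]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\opts}{\mathrm{OPT}_{\mathrm{s}}}
\newcommand{\optw}{\mathrm{OPT}_{\mathrm{w}}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\du}{\,\mathrm{d}u}
\newcommand{\dv}{\,\mathrm{d}v}
\newcommand{\dx}{\,\mathrm{d}x}

\begin{document}
\title{\textbf{Secretary Trading against Two Benchmarks at Once}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{secretary problem variant trading} (SPVT), an intermediary meets one seller and a known number $n$ of buyers in random order, and tries to leave the seller's item with an agent of high price. The \emph{strong} competitive ratio compares the outcome with the highest price. The \emph{weak} ratio compares it with the best outcome that the arrival order permits. Chen, Hu, Wang, Xiong and Ye proved that the optimal strong ratio, as $n\to\infty$, is $\frac{4e^2}{e^2+1}\approx3.523$. With a different algorithm they obtained weak ratio $2$. We ask whether one algorithm can be optimal for both benchmarks.

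We show that no algorithm is, but that one algorithm is within $1\%$ of both optima. It has weak ratio at most $16/9<1.7778$ and strong ratio at most $32/9$, for all $n$ and all prices. On the other hand, as $n\to\infty$ and with the seller's price unrestricted, every algorithm has weak ratio at least $1.7629$, and every algorithm with the optimal strong ratio has weak ratio at least $1.7817$. In particular, the known range for the optimal weak ratio shrinks from $[1.76239,2]$ to $[1.7629,1.7778]$.

The cost of the optimal strong ratio depends on what the intermediary observes. If it can only compare prices, the best compatible weak ratio is exactly $\frac{2e^2}{e^2-1}\approx2.313$. If it can read them, it can have the optimal strong ratio and weak ratio $2$ together.
\end{abstract}

\section{Introduction}

In the secretary problem \cite{ferguson}, the owner of an item receives offers in random order and must accept or refuse each one on the spot. There is one obvious benchmark, since an owner who knew the future would always take the highest offer. Things change when the item itself arrives at a random moment. The highest offer may be gone by then, and foresight cannot recover it. One may compare an online algorithm either with the best allocation or with the best allocation that was actually within reach. An intermediary runs only one algorithm, however, and so it is natural to ask whether it has to choose between these two standards.

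\paragraph{Online trading model.}
We study this question for \emph{secretary problem variant trading} (SPVT) \cite{chen2026}. A seller with one item and $n$ buyers visit an intermediary in uniformly random order, and each announces a price on arrival. The intermediary can buy the item during the seller's visit and can resell it during the visit of a later buyer. The welfare is the price of the agent who has the item at the end, and is zero if the intermediary is left with it. The \emph{strong} optimum is the highest of all prices. The \emph{weak} optimum is the expected highest price among the seller and the buyers who come after the seller.

\paragraph{Related work.}
Random-order trading through an intermediary was introduced by Koutsoupias and Lazos \cite{koutsoupias}. For one seller, the optimal strong ratio was first placed between $3.258$ and $4.189$ \cite{chen2024}. Chen, Hu, Wang, Xiong and Ye \cite{chen2026} then showed that it equals $4e^2/(e^2+1)$. For the weak ratio, they gave an upper bound of $2$ in general, and upper and lower bounds of $1.83683$ and $1.76239$ for a seller of price zero. All three of their trading algorithms use only comparisons of prices. They observed that their strongly optimal algorithm does badly against the weak optimum: one instance forces ratio $e$, and another forces $2e^2/(e^2-1)$. That observation concerns a particular algorithm. We know of no study of the guarantees that can be achieved jointly.

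\paragraph{Other related work.}
Buyers who precede the seller act as a sample, which links SPVT to the secretary problems with samples of Kaplan, Naori and Raz \cite{kaplan} and of Correa, Cristi, Epstein and Soto \cite{correa}. The former paper also studies joint guarantees, for two arrival models instead of two benchmarks. The latter determines optimal comparison-based rules for a given sampling rate. Neither model has a seller who might keep the item. Gravin, Sun and Tang \cite{gravin} showed that numerical values give essentially no advantage over comparisons when the objective depends only on ranks and the values are unbounded. The weak ratio is not an objective of this kind. Gain from trade with a known price distribution is studied in \cite{chenGFT}.

\paragraph{Our contribution.}
Call an algorithm \emph{strongly optimal} if its strong ratio tends to $4e^2/(e^2+1)$ as $n\to\infty$. After the definitions in Section~\ref{sec:pre}, Section~\ref{sec:general} locates the optimal weak ratio to within $1\%$. Algorithm~\ref{alg:late} has weak ratio at most $16/9$ and strong ratio at most $32/9\approx3.556$ (Theorem~\ref{thm:upper}). This also improves the bound $1.83683$ for a zero-price seller. No algorithm has weak ratio below $1.7629$ (Theorem~\ref{thm:lower}).

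Section~\ref{sec:joint} treats strongly optimal algorithms. Their weak ratio is at least $1.7817>16/9$ (Theorem~\ref{thm:conflict}), so no algorithm is optimal for both benchmarks. If they use only comparisons, their best weak ratio is exactly $2e^2/(e^2-1)$ (Theorem~\ref{thm:ordinal}). Algorithm~\ref{alg:price} uses the numerical prices to bring this down to $2$ (Theorem~\ref{thm:price}). Table~\ref{tab:results} collects the results. The upper bounds hold for every $n$. Our lower bounds are asymptotic in $n$ and use a seller of positive price.

\begin{table}[H]
\caption{The best weak competitive ratio for SPVT}\label{tab:results}
\centering
\begin{tabular}{lcc}
\hline
Class of algorithms & Upper bound & Lower bound\\\hline
All (previous bounds \cite{chen2026}) & $2$ & $1.76239$\\
All & $16/9\approx1.7778$ & $1.7629$\\
Strongly optimal & $2$ & $1.7817$\\
Strongly optimal and comparison-based & $\frac{2e^2}{e^2-1}\approx2.313$ & $\frac{2e^2}{e^2-1}$\\
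\hline
\end{tabular}
\end{table}

The two benchmarks conflict at the moment of purchase. A seller who is the best agent so far may be the best overall, and a good weak ratio requires that such a seller keep the item more than half of the time. The item is then missing if much better buyers appear. We measure this loss on ladders of prices, weighting each ladder geometrically in its length. Geometric priors are classical for best choice with an unknown number of candidates \cite{presman,brusssamuels}, and our dual multiplier is a continuous form of those in \cite{buchbinder,chen2026}. As the weights flatten, the leading term of the resulting inequality is the known strong lower bound. Our three lower bounds come from the next term. We do not use a Ramsey reduction to comparison-based algorithms, and Theorems~\ref{thm:ordinal} and~\ref{thm:price} show that no such reduction can preserve both ratios.

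Our algorithms accept agents who are not the best so far when little time remains. This idea is familiar from rank-dependent thresholds \cite{gianini,correa} and from the double-threshold algorithm of \cite{chen2026}. We apply it to the seller as well. In Algorithm~\ref{alg:late}, the final window shrinks with the number of buyers who outbid the seller. In Algorithm~\ref{alg:price}, its cost is recovered by briefly refusing buyers who improve on the best price by only a small factor.

\section{Preliminaries}\label{sec:pre}

Prices are nonnegative, and ties are broken by independent random labels. An algorithm knows $n$ and may be randomized. It is \emph{comparison-based} if it observes only the relative order of the agents seen so far and which of them is the seller.

Let $\mu$ be the number of buyers ranked above the seller. These buyers and the seller are the \emph{relevant} agents. We number them $1,\dots,\mu+1$ from best to worst, so the seller is agent $\mu+1$, and write $X_1\ge\dots\ge X_{\mu+1}$ for their prices. Once the seller has arrived, an algorithm knows which of the agents seen are relevant.

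To \emph{award} the item to an agent means to leave it with the seller or to sell it to a buyer. The item is \emph{in stock} if the seller has arrived and no award has been made. Let $p_i$ be the probability that agent $i$ is awarded the item, and let $P_k=p_1+\dots+p_k$. The expected welfare is denoted by $\alg$.

\paragraph{Offline optima.}
The strong optimum is $\opts=X_1$. For $k\le\mu$, the weak offline solution serves one of the best $k$ agents unless the seller arrives after all of them. Put $w_k=k/(k+1)$ for $k\le\mu$ and $w_{\mu+1}=1$, and let $k(x)$ count the relevant agents of price at least $x$. Then the weak optimum is $\optw=\int_0^{X_1}w_{k(x)}\dx\ge\opts/2$, and for every $c$,
\begin{equation}\label{eq:layers}
\alg-c\cdot\optw\ \ge\ \int_0^{X_1}\bigl(P_{k(x)}-c\,w_{k(x)}\bigr)\dx .
\end{equation}
The \emph{strong ratio} of an algorithm is the limit superior, as $n\to\infty$, of the worst value of $\opts/\alg$ with $n$ buyers. The \emph{weak ratio} is defined in the same way from $\optw$. Set
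\[
p^*=\frac{e^2+1}{4e^2}=0.28383\ldots
\]
By \cite[Theorems 3.1 and 3.6]{chen2026}, the least possible strong ratio is $1/p^*$. The strongly optimal algorithms are those that attain it.

\paragraph{The basic rule.}
Following Bruss \cite{bruss}, an algorithm can draw $n+1$ independent uniform points of $[0,1]$ and assign them, in increasing order, to the arriving agents. The agents then have independent uniform \emph{arrival times}. We write $T_i$ for the time of buyer $i$ and $s$ for that of the seller. A relevant agent is a \emph{record} if it is better than all earlier agents.

For $0<\tau\le\theta<1$, the \emph{basic rule} $R(\tau,\theta)$ leaves the item with the seller if the seller is a record and $s>\theta$. Otherwise it buys, and sells to the first subsequent record who arrives after time $\tau$. The strongly optimal algorithm of \cite{chen2026} is $R(1/e,1-1/e)$, and the next lemma restates its analysis for general parameters. Define
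\[
y(t)=\frac{t^2+\tau^2}{2t},\qquad a_i=\int_\tau^1(1-t)^{i-1}y(t)\dt,\qquad
b_\mu=\int_\tau^1(1-t)^{\mu-1}\bigl(\min\{t,\theta\}-y(t)\bigr)\dt .
\]

\begin{lemma}\label{lem:basic}
Let $t\ge\tau$, and condition on the set of relevant buyers who arrive before $t$. Under $R(\tau,\theta)$, the item is in stock at time $t$ with probability $y(t)$ if this set is nonempty, and with probability $\min\{t,\theta\}$ otherwise. Consequently, $p_i=a_i+b_\mu$ for all $i\le\mu$.
\end{lemma}
\begin{proof}
The case of the empty set is immediate. Otherwise let $j$ be the best buyer in the set, and suppose $s<t$. If $T_j>\max\{s,\tau\}$, the item is awarded at time $T_j$ at the latest. If $T_j<s$, there is no record in $[s,t)$. If $s<T_j<\tau$, the item is bought and there is no record in $[\tau,t)$. Thus the item is in stock exactly when $s<t$ and $T_j<\max\{s,\tau\}$. This has probability $\int_0^t\max\{s,\tau\}/t\ds=y(t)$.

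Buyer $i$, arriving at time $t$, is a record with probability $(1-t)^{i-1}$, and is the first relevant buyer with probability $(1-t)^{\mu-1}$. Integrating over $t\ge\tau$ gives $p_i$.
\end{proof}

Since $\int_\tau^1y(t)/t\dt=(1-\tau^2)/2$ and $y(t)\le t$ on $[\tau,1]$, summing a geometric series gives
\begin{equation}\label{eq:sum}
a_1+\dots+a_k\ \ge\ \frac{1-\tau^2}{2}-\frac{(1-\tau)^{k+1}}{k+1}.
\end{equation}

\begin{lemma}\label{lem:cross}
Suppose that $h\ge0$ on $[\alpha,t_0]$, that $h\le0$ on $(t_0,1]$, and that $\int_\alpha^1h(t)\dt\ge0$. Then $\int_\alpha^1(1-t)^jh(t)\dt\ge0$ for all integers $j\ge0$. In particular, $b_1\ge0$ implies $b_\mu\ge0$ for all $\mu\ge1$.
\end{lemma}
\begin{proof}
We have $(1-t)^jh(t)\ge(1-t_0)^jh(t)$ for all $t\in[\alpha,1]$. For the last claim, note that $\min\{t,\theta\}-y(t)$ is nonnegative on $[\tau,\theta]$ and decreasing on $[\theta,1]$.
\end{proof}

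\section{Weak competitive ratios of general algorithms}\label{sec:general}

We prove in this section that the optimal weak ratio lies between $1.7629$ and $16/9$.

\subsection{Late awards: upper bounding the weak ratio}

When $\mu\ge1$, the basic rule ends with the item in stock with probability $y(1)>1/2$. Algorithm~\ref{alg:late} reduces this waste by making \emph{late awards}, that is, awards to relevant agents who are not records. In this subsection $\tau=1/3$ and $\theta=7/16$. For $k\ge1$, put
\[
u_k=\frac{10}{42\min\{k,9\}+37},\qquad \theta_k=1-u_k,
\]
so that $\theta<\theta_1\le\theta_2\le\dots\le81/83$.

\begin{algorithm}[H]
\caption{Transaction with Late Awards}\label{alg:late}
Generate the arrival times. Starting with the seller, award the item to the first relevant agent who qualifies under one of the following two rules. Buy the item if the seller does not qualify.

A record qualifies if it is a buyer arriving after time $1/3$, or the seller arriving after time $7/16$.

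A non-record qualifies if it is among the $12$ best agents so far and arrives after time $\theta_k$. Here $k$ is the number of relevant buyers so far, including the current agent if it is a buyer.
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $n$ and all prices, Algorithm~\ref{alg:late} satisfies $\alg\ge\frac9{16}\optw\ge\frac9{32}\opts$.
\end{theorem}

The thresholds $\theta_k$ are chosen to give the following bound.

\begin{lemma}\label{lem:stock}
Let $1\le k\le11$ and $t\ge\theta_k$. Condition on the set of relevant buyers who arrive before $t$, and suppose that it has size $k$. Then Algorithm~\ref{alg:late} has the item in stock at time $t$ with probability at most $\frac7{16}t^{-k}$.
\end{lemma}
\begin{proof}
Suppose the item is in stock. The seller and all $k$ buyers arrived by time $\theta_k$, since otherwise the last of them would have qualified. Moreover, the best of these buyers arrived before $\max\{s,\tau\}$. These conditions have probability
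\[
\left(\frac{\theta_k}{t}\right)^{k-1}\int_0^{\theta_k}\frac{\max\{s,\tau\}}{t}\ds=\frac{\theta_k^{k-1}(\theta_k^2+1/9)}{2t^k}.
\]
For $k=1,\dots,9$, the numerator is less than
\[
0.8740,\ 0.8740,\ 0.8742,\ 0.8744,\ 0.8746,\ 0.8748,\ 0.8749,\ 0.87491,\ 0.87498,
\]
respectively. For $k=10,11$ it is smaller than for $k=9$. So it is always below $7/8$.
\end{proof}

Let $z_m(t)$ be the probability that a late award is made before time $t$ when there are $m$ relevant buyers. It depends on nothing else about the instance. Put $\ell_m=\int_0^1z_m(t)\dt$. The next lemma is a direct calculation from Lemma~\ref{lem:stock}, carried out in Appendix~\ref{apx:cost}.

\begin{lemma}\label{lem:cost}
For every $m\ge0$, we have $\ell_m\le b_{m+1}+0.002$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $c=9/16$. By \eqref{eq:layers}, it suffices to prove $P_k\ge cw_k$ for all $k\le\mu+1$. If $\mu=0$, then $P_1=1-\theta=c$. Assume $\mu\ge1$.

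Run $R(\tau,\theta)$ on the same arrival times, and fix a buyer $i\le\min\{\mu,12\}$. Let $E_i$ be the event that the basic rule has the item in stock at time $T_i$, and that either $i$ is a record with $T_i>\tau$, or $T_i>\max\{T_1,81/83\}$. These alternatives are disjoint. By Lemma~\ref{lem:basic}, the first contributes probability $a_i+b_\mu$. For $i\ge2$, the second contributes
\[
\int_{81/83}^1t\,y(t)\dt>0.013 .
\]
On $E_i$, Algorithm~\ref{alg:late} sells to $i$ unless it has already made a late award. Until time $T_i$, it behaves as on the instance without $i$. Hence an earlier late award has probability $\ell_{\mu-1}$, and Lemma~\ref{lem:cost} gives
\begin{equation}\label{eq:pi}
p_1\ge a_1-0.002,\qquad p_i\ge a_i+0.011\quad(2\le i\le\min\{\mu,12\}).
\end{equation}
Now $a_1=\frac29+\frac{\ln3}{18}>0.28325$, and $a_2,\dots,a_6$ exceed $0.0857$, $0.0363$, $0.0176$, $0.0092$, $0.0050$, respectively; see \eqref{eq:closed} for a closed form. Also $c/(i(i+1))<0.011$ for $i\ge7$. It follows that $p_i\ge c/(i(i+1))$ for every $i\le\min\{\mu,12\}$. Summing, we get $P_k\ge cw_k$ for $k\le\min\{\mu,12\}$.

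If $\mu\le11$, only $k=\mu+1$ remains, and Lemma~\ref{lem:stock} with $t=1$ gives $P_{\mu+1}\ge9/16$. If $\mu\ge12$, then $a_1+\dots+a_{12}>0.444$ by \eqref{eq:sum}. So for all $k\ge12$, \eqref{eq:pi} gives
\[
P_k\ge P_{12}>0.444-0.002+11\cdot0.011=0.563>c.\qedhere
\]
\end{proof}

\subsection{Price ladders: lower bounding the weak ratio}\label{sec:ladder}

Fix prices $0<x_0<x_1<\cdots$, which may depend on $n$. For $\mu\le n$, the \emph{ladder} $I_\mu$ has a seller of price $x_0$, buyers of prices $x_1,\dots,x_\mu$, and $n-\mu$ buyers of price zero. We call the agent of price $x_j$ \emph{rung} $j$.

In \emph{game} $\mu$, the rungs $0,\dots,\mu$ arrive at independent uniform times in $[0,1]$ and reveal their indices. A \emph{policy} observes these arrivals without knowing $\mu$. It may make one award, to rung $0$ or to a rung arriving after it, at the moment of that rung's arrival.

\begin{lemma}\label{lem:sim}
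For every algorithm with $n$ buyers, there is a policy with the following property. For each $\mu\le n$ and each set of rungs, the probabilities of an award to this set in game $\mu$ and on $I_\mu$ differ by at most $\binom{\mu+1}2/(n+1)$.
\end{lemma}
\begin{proof}
Divide $[0,1]$ into $n+1$ equal slots. The policy presents each rung to the algorithm in the position given by its slot, after filling the earlier empty slots with zero-price buyers. It copies any award that the algorithm makes to a rung. If a second rung falls in a slot, the policy stops. This has probability at most $\binom{\mu+1}2/(n+1)$. Conditional on its not happening, the simulated order is a uniformly random order of $I_\mu$.
\end{proof}

Fix a policy. In game $\mu$, let $f_\mu(t)$ be the probability that rung $\mu$ is awarded the item, given that it arrives at time $t$. Let $\nu_\mu(A)$ be the probability that a non-record is awarded the item at a time in $A\subseteq[0,1]$. For $0<\varepsilon<1/e$, put
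\[
q=1-\varepsilon,\qquad r(t)=1-q(1-t),\qquad F(t)=\sum_{\mu\ge1}q^{\mu-1}f_\mu(t),\qquad \nu=\sum_{\mu\ge1}q^\mu\nu_\mu .
\]
Finally, define on $(0,1]$
\[
W(x)=\begin{cases}1/e,&x\le1/e,\\ x\ln(1/x),&x\ge1/e,\end{cases}\qquad V(x)=\frac{W(x)}x .
\]
The function $W$ is nonincreasing, and $\int_0^1W(x)\dx=p^*$. Also $V(1)=0$ and $V'\le-1$. For $0\le x\le1-1/e$, we write
\[
\Psi(x)=\int_{1-x}^1V(t)\dt=x+(1-x)\ln(1-x).
\]

\begin{lemma}\label{lem:master}
Every policy satisfies
\begin{equation}\label{eq:flow}
F(t)+\int_0^t\frac{f_0(u)+qF(u)}{r(u)}\du+\nu([0,t])\le\frac t\varepsilon\qquad(0\le t\le1),
\end{equation}
and
\begin{equation}\label{eq:master}
\int_0^1F\max\Bigl\{1,\frac1{er}\Bigr\}\dt+\frac1q\int_0^1f_0\,V(r)\dt+\frac1q\int_0^1W(r)\,\mathrm d\nu\ \le\ \frac{p^*-\varepsilon/e}{\varepsilon q^2}.
\end{equation}
\end{lemma}
\begin{proof}
In game $\mu$, rung $j$ arriving at time $u$ is a record exactly when the $\mu-j$ higher rungs arrive later. Conditional on this, the history up to time $u$ has the same law as in game $j$. So the item is in stock at time $t$ with probability
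\[
t-\sum_{j=0}^\mu\int_0^t(1-u)^{\mu-j}f_j(u)\du-\nu_\mu([0,t]),
\]
where $\nu_0=0$. This quantity is at least $f_{\mu+1}(t)$, because game $\mu+1$ looks like game $\mu$ until its top rung arrives. Multiply by $q^\mu$ and sum over $\mu\ge0$. Since $\sum_{\mu\ge j}q^\mu(1-u)^{\mu-j}=q^j/r(u)$, we obtain \eqref{eq:flow}.

Next, integrate \eqref{eq:flow} against $\lambda(t)=-W'(r(t))=\max\{0,1+\ln r(t)\}$. We have $\int_t^1\lambda(u)\du=W(r(t))/q$. After exchanging the order of integration, the coefficient of $F$ is $\lambda+V(r)=\max\{1,1/(er)\}$, and the terms in $f_0$ and $\nu$ are as stated. The right-hand side becomes
\[
\frac1\varepsilon\int_0^1t\lambda(t)\dt=\frac1{\varepsilon q}\int_0^1W(r(t))\dt=\frac1{\varepsilon q^2}\int_\varepsilon^1W(x)\dx=\frac{p^*-\varepsilon/e}{\varepsilon q^2}.\qedhere
\]
\end{proof}

Below, $o(1)$ refers to $n\to\infty$ with $\varepsilon$ fixed. The weights $q^\mu$ are summable, so bounds on probabilities that hold up to $o(1)$ for each fixed $\mu$ can be summed with these weights.

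\begin{theorem}\label{thm:lower}
Every algorithm for SPVT has weak ratio at least $1.7629$.
\end{theorem}
\begin{proof}
Otherwise, some algorithm satisfies $\alg\ge c\cdot\optw$ for all large $n$, where $c=0.56724$. Take $x_0=\delta=1/8$ and $x_j=n^{j-1}$ for $j\ge1$, and consider the policy of Lemma~\ref{lem:sim}. The ladder $I_0$ gives $\int_0^1f_0\dt\ge c-o(1)$. For fixed $\mu\ge2$, the ladder $I_\mu$ gives $\int_0^1f_\mu\dt\ge c/2-o(1)$, since all prices other than $x_\mu$ are at most $x_\mu/n$.

In game $1$, the only possible non-record is a seller who arrives after rung $1$. Hence $\nu_1$ has a density $\kappa(t)\le t$, and the ladder $I_1$ gives
\[
\int_0^1f_1\dt+\delta\int_0^1\bigl((1-t)f_0+\kappa\bigr)\dt\ge\frac{c(1+\delta)}2-o(1).
\]
The same award occurs in game $\mu\ge1$ with density at least $(1-t)^{\mu-1}\kappa(t)$. So $\nu$ dominates the measure with density $q\kappa/r$. Substituting these bounds in \eqref{eq:master} yields
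\[
\frac c{2\varepsilon}+\frac{\delta c}2+\int_0^1f_0\Bigl(\frac{V(r)}q-\delta(1-t)\Bigr)\dt-\int_0^1\kappa\bigl(\delta-V(r)\bigr)\dt\le\frac{p^*-\varepsilon/e}{\varepsilon q^2}+o(1).
\]
The coefficient of $f_0$ is nonnegative and decreasing in $t$, and $0\le f_0\le1$. Up to $o(1)$, the first integral is therefore smallest when $f_0$ is the indicator of $[1-c,1]$. Since $V(r(t))\ge q(1-t)$, the second integral is at most $\int_0^1t\max\{0,\delta-q(1-t)\}\dt$. Letting $n\to\infty$, we get
\[
\frac c{2\varepsilon}+\frac{\delta c(1-c)}2+\frac{\Psi(qc)}{q^2}-\frac{\delta^2}{2q}+\frac{\delta^3}{6q^2}\le\frac{p^*-\varepsilon/e}{\varepsilon q^2}.
\]
For $\varepsilon=1/30$, the left-hand side exceeds $8.7188$ and the right-hand side is less than $8.7187$. This is a contradiction.
\end{proof}

Since $16/9<1.01\cdot1.7629$ and $32/9<1.01/p^*$, Algorithm~\ref{alg:late} is within $1\%$ of optimal for each benchmark.

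\section{Weak competitive ratios under strong optimality}\label{sec:joint}

We now ask what an algorithm gives up by attaining the strong ratio $1/p^*$ exactly.

\subsection{Incompatibility: lower bounding the weak ratio}

Consider a strongly optimal algorithm, the ladders with $x_j=n^j$, and the policy of Lemma~\ref{lem:sim}. For each fixed $\mu$, we have $\int_0^1f_\mu\dt\ge p^*-o(1)$. Hence $\int_0^1F\dt\ge p^*/\varepsilon-o(1)$, which cancels the leading term of \eqref{eq:master}. What remains is
\begin{equation}\label{eq:residual}
\int_0^1F\max\Bigl\{0,\frac1{er}-1\Bigr\}\dt+\frac1q\int_0^1f_0\,V(r)\dt+\frac1q\int_0^1W(r)\,\mathrm d\nu\le C_\varepsilon+o(1),
\end{equation}
where
\[
C_\varepsilon=\frac{(1+q)p^*-1/e}{q^2}\longrightarrow\frac{(1-1/e)^2}2=0.199788\ldots\qquad(\varepsilon\to0).
\]
All three terms on the left of \eqref{eq:residual} are nonnegative. They charge for selling early, for leaving the item with a record seller, and for serving a non-record.

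\begin{theorem}\label{thm:conflict}
Every strongly optimal algorithm for SPVT has weak ratio at least $1.7817$.
\end{theorem}
\begin{proof}
Otherwise $\alg\ge c\cdot\optw$ for all large $n$, where $c=0.56126$. The ladder $I_0$ gives $\int_0^1f_0\dt\ge c-o(1)$. Since $V(r(t))$ is decreasing, the second term of \eqref{eq:residual} gives $\frac1q\int_{1-c}^1V(r(t))\dt\le C_\varepsilon$. Letting $\varepsilon\to0$, we obtain $\Psi(c)\le(1-1/e)^2/2$. But $\Psi(c)>0.1998$, a contradiction.
\end{proof}

As $16/9<1.7817$, Theorems~\ref{thm:upper} and~\ref{thm:conflict} answer our question.

\begin{corollary}
No algorithm for SPVT has both the optimal strong ratio and the optimal weak ratio.
\end{corollary}

\subsection{Comparison-based algorithms: a tight weak ratio}

For the rest of Section~\ref{sec:joint}, the quantities $y$, $a_i$ and $b_\mu$ refer to $\tau=1/e$ and $\theta=1/2$. Then $a_1=p^*$ and $b_1=3/8-\tau^2/2-p^*>0.023$.

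\begin{theorem}\label{thm:ordinal}
The least weak ratio of a strongly optimal comparison-based algorithm is $2e^2/(e^2-1)$. It is attained by $R(1/e,1/2)$.
\end{theorem}
\begin{proof}
Let $c_0=(1-\tau^2)/2$, and consider $R(1/e,1/2)$. If $\mu=0$, then $P_1=1/2$, which suffices for both ratios. Let $\mu\ge1$. By Lemmas~\ref{lem:basic} and~\ref{lem:cross}, $p_i\ge a_i$ for all $i\le\mu$. In particular $p_1\ge p^*$, so the rule is strongly optimal. Since $(1-\tau)^2<c_0$, \eqref{eq:sum} gives $P_k\ge c_0w_k$ for $k\le\mu$. Also $P_{\mu+1}=1-y(1)=c_0$. By \eqref{eq:layers}, the weak ratio is at most $1/c_0$.

Conversely, take a strongly optimal comparison-based algorithm with $\alg\ge c\cdot\optw$ for all large $n$. Fix $k\ge1$. For $\mu\ge k$, let $Q_\mu$ be the probability that the policy serves one of the top $k$ rungs in game $\mu$. We can move the top $k$ prices of $I_\mu$ arbitrarily close to $1$, and its other positive prices arbitrarily close to $0$, without changing their order. The algorithm does not notice this change. Hence $Q_\mu\ge ck/(k+1)-o(1)$, and
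\begin{equation}\label{eq:Qlow}
\sum_{\mu\ge k}q^{\mu-1}Q_\mu\ge\frac{q^{k-1}}{\varepsilon}\cdot\frac{ck}{k+1}-o(1).
\end{equation}

We now bound this sum from above. Fix $0<\gamma<1/e$. Take $\varepsilon<1/e-\gamma$ small and $n$ large, so that the right-hand side of \eqref{eq:residual} is at most $1$. Define $t_\gamma$ by $r(t_\gamma)=1/e-\gamma$.

Sales to records contribute at most
\[
\sum_{\mu\ge1}q^{\mu-1}\sum_{j=1}^\mu\int_0^1(1-t)^{\mu-j}f_j\dt=\int_0^1\frac Fr\dt .
\]
On $[0,t_\gamma]$ we have $1/(er)-1\ge\gamma/r$, so $\int_0^{t_\gamma}F/r\dt\le1/\gamma$ by \eqref{eq:residual}. Integrating \eqref{eq:flow} over $[t_\gamma,1]$ and dropping nonnegative terms gives
\[
\int_{t_\gamma}^1\frac Fr\dt=\int_{t_\gamma}^1F\Bigl(1+\frac{q(1-t)}r\Bigr)\dt\le\frac{1-t_\gamma^2}{2\varepsilon}.
\]
Sales to non-records before time $1-\gamma$ contribute at most $\nu([0,1-\gamma])/q$, which is at most $1/W(1-q\gamma)$ by \eqref{eq:residual}. A later sale to one of the top $k$ rungs requires one of them to arrive after $1-\gamma$. This has probability at most $k\gamma$ in every game. Altogether,
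\[
\sum_{\mu\ge k}q^{\mu-1}Q_\mu\le\frac{1-t_\gamma^2}{2\varepsilon}+\frac{k\gamma}\varepsilon+\frac1\gamma+\frac1{W(1-q\gamma)}.
\]
Combine this with \eqref{eq:Qlow}, multiply by $\varepsilon$, and let $n\to\infty$ and then $\varepsilon\to0$. We obtain
\[
\frac{ck}{k+1}\le\frac{1-(1/e-\gamma)^2}2+k\gamma .
\]
Letting $\gamma\to0$ and then $k\to\infty$ gives $c\le c_0$.
\end{proof}

\subsection{Reading the prices: upper bounding the weak ratio}

The proof of Theorem~\ref{thm:ordinal} uses the fact that comparisons cannot distinguish a steep ladder from a group of nearly equal prices. Our last algorithm makes this distinction. Two prices are \emph{close} if the smaller is at least one eighth of the larger. An arriving relevant agent is \emph{close} if some relevant agent came earlier and the best such agent has a price close to its own. Put $\tau'=0.39$, and recall that $\tau=1/e$.

\begin{algorithm}[H]
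\caption{Price-sensitive Transaction}\label{alg:price}
Generate the arrival times. Starting with the seller, award the item to the first relevant agent who qualifies under one of the following three rules. Buy the item if the seller does not qualify.

The seller qualifies if it is a record arriving after time $1/2$, or a close non-record arriving after time $0.92$.

A record buyer qualifies if it is not close and arrives after time $\tau$, or is close and arrives after time $\tau'$.

A non-record buyer qualifies if it is close, is among the $12$ best agents so far, and arrives after time $0.98$.
\end{algorithm}

\begin{theorem}\label{thm:price}
For every $n$ and all prices, Algorithm~\ref{alg:price} satisfies $\alg\ge p^*\cdot\opts$ and $\alg\ge\frac12\optw$.
\end{theorem}

The main step is to show that refusing close records during $[\tau,\tau']$ pays for all late awards. We use a standard fact. In any fixed set of agents, the expected rate at time $u$ of arrivals who rank among the best $11$ of the set so far is at most $11/u$. Indeed, given the agents who arrive by time $u$, each of the best $11$ has an arrival time uniform on $[0,u]$.

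\begin{lemma}\label{lem:repay}
Let $i\le\mu$ and $\alpha\in\{\tau,\tau'\}$. Under Algorithm~\ref{alg:price}, the probability that buyer $i$ is a record, arrives after time $\alpha$ and finds the item in stock is at least $\int_\alpha^1(1-t)^{i-1}y(t)\dt$.
\end{lemma}
\begin{proof}
For $j\le\mu$, consider the instance consisting of the agents $j,\dots,\mu+1$. Let $H_j(t)$ be the probability that, in this instance, $T_j<t$ and the item is in stock at time $t$. Put $D_j(t)=H_j(t)-t\,y(t)$ for $t\ge\tau$. Splitting according to the best relevant buyer $j$ who precedes $i$, the probability in the lemma equals
\[
\int_\alpha^1\Bigl(\sum_{j=i+1}^\mu(1-t)^{j-2}H_j(t)+(1-t)^{\mu-1}\min\{t,\tfrac12\}\Bigr)\dt .
\]
Its excess over the claimed bound is
\[
\sum_{j=i+1}^\mu\int_\alpha^1(1-t)^{j-2}D_j(t)\dt+\int_\alpha^1(1-t)^{\mu-1}\bigl(\min\{t,\tfrac12\}-y(t)\bigr)\dt .
\]
The last integral is nonnegative by Lemma~\ref{lem:cross}, since $b_1>0.023$ and $\int_\tau^{\tau'}(t-y(t))\dt<0.001$. It remains to bound each $D_j$ from below by a function to which Lemma~\ref{lem:cross} applies.

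The event $G=\{s<t,\ T_j<\max\{s,\tau\}\}$ has probability $t\,y(t)$. As in Lemma~\ref{lem:basic}, no record is awarded the item before $t$ on $G$. We also need a bound on late sales made after $T_j$. Such a sale at time $u>0.98$ requires $s<u$ and $T_j<\max\{s,\tau'\}$. Independently of this, it requires an arrival among the best $11$ so far of the buyers $j+1,\dots,\mu$. Its density is therefore at most
\[
\frac{u^2+\tau'^2}2\cdot\frac{11}u<6.4 .
\]
Write $x^+=\max\{x,0\}$ and $\bar t=\min\{t,\tau'\}$. There are three cases.

\emph{Case 1: $X_{j+1}<X_j/8$.} No agent who arrives after $j$ is close, so there is no late award on $G$. Hence $D_j\ge0$.

\emph{Case 2: $X_{j+1}\ge X_j/8>X_{\mu+1}$.} Here $j+1$ is a buyer. Consider the event
\[
G'=\{T_{j+1}<\max\{s,\tau\}<T_j<\bar t\},
\]
which is disjoint from $G$. On $G'$, the item is in stock when $j$ arrives, and $j$ is refused because it is close. On $G\cup G'$, the seller receives no late award, since its price is not close to $X_j$. Thus
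\[
D_j(t)\ge\int_\tau^{\bar t}\frac{u^2+\tau^2}2\du-6.4\,(t-0.98)^+ .
\]
The integral of the right-hand side over $[\tau',1]$ exceeds $0.61\cdot0.003-0.00128>0$.

\emph{Case 3: $X_{\mu+1}\ge X_j/8$.} All prices in the instance are close to each other, so no buyer qualifies before $\tau'$. No record is awarded the item before $t$ on the event $\{s<t,\ T_j<\max\{s,\bar t\}\}$, which has probability $(t^2+\bar t^{\,2})/2$. A late award to the seller before $t$ has probability at most $(t-0.92)^+$. Thus
\[
D_j(t)\ge\frac{\bar t^{\,2}-\tau^2}2-(t-0.92)^+-6.4\,(t-0.98)^+ .
\]
The integral of the right-hand side over $[\tau',1]$ exceeds $0.61\cdot0.008-0.0032-0.00128>0$.

In Cases 2 and 3, the lower bound is nonnegative on $[\tau,\tau']$ and nonincreasing on $[\tau',1]$. So Lemma~\ref{lem:cross} applies for both values of $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
If $\mu=0$, then $P_1=1/2$ and both claims hold. Let $\mu\ge1$. By Lemma~\ref{lem:repay}, buyer $i\le\mu$ is awarded the item as a record with probability at least $a_i'=\int_{\tau'}^1(1-t)^{i-1}y(t)\dt$. By \eqref{eq:closed}, the numbers $a_1',\dots,a_7'$ exceed, respectively,
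\begin{equation}\label{eq:aprime}
0.2756,\quad0.0776,\quad0.0303,\quad0.0135,\quad0.0065,\quad0.0032,\quad0.0017 .
\end{equation}

\emph{The strong ratio.} If $X_2<X_1/8$, buyer $1$ is never close, and Lemma~\ref{lem:repay} with $\alpha=\tau$ gives $p_1\ge p^*$. Suppose $X_2\ge X_1/8$. If agent $2$ is a buyer, then $p_2\ge0.0776$. If it is the seller, then $p_2\ge\int_{1/2}^1(1-s)\ds=1/8$. In both cases,
\[
\alg\ge(0.2756+0.0776/8)X_1\ge p^*X_1 .
\]

\emph{The weak ratio.} Let $m$ be the number of relevant agents of price at least $X_1/8$, and put $\Delta_k=P_k-w_k/2$. Consider a buyer $i$ with $2\le i\le\min\{m,\mu,12\}$. It receives a late award if $s<0.92$, $T_1<\max\{s,\tau\}$ and $T_i>0.98$, provided that no arrival in $(0.98,T_i)$ is among the best $11$ so far of the relevant buyers other than $1$ and $i$. This has probability at least
\[
\frac{0.92^2+\tau^2}2\int_{0.98}^1\Bigl(1-\frac{11(t-0.98)}{0.98}\Bigr)\dt>0.0087 .
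\]
Hence $P_k\ge a_1'+\dots+a_k'+0.0087(k-1)$ for $k\le\min\{m,\mu,12\}$. We use \eqref{eq:aprime} for $k\le7$, and the inequality $0.0087>1/(2k(k+1))$ for $k\ge8$, to obtain
\begin{equation}\label{eq:surplus}
\Delta_k\ge0.02\qquad\text{for all }k\le\min\{m,\mu,12\}.
\end{equation}

If $\min\{m,\mu\}\ge12$, the same bound gives $P_{12}>0.504$, so $\Delta_k\ge0$ for all $k$. If $m=\mu+1\le12$, the item can remain in stock at the end only if $s\le0.92$ and $T_1<\max\{s,\tau'\}$. This has probability $(0.92^2+\tau'^2)/2<1/2$, so again $\Delta_k\ge0$ for all $k$. In both situations, \eqref{eq:layers} completes the proof.

In the remaining situation $m\le\min\{\mu,11\}$, and \eqref{eq:surplus} gives $\Delta_{k(x)}\ge0.02$ for all $x\ge X_1/8$. We also have $\Delta_k\ge-0.12$ for every $k$. For $k\le\mu$, this follows from \eqref{eq:aprime}. For $k=\mu+1$, it follows from $P_{\mu+1}\ge\mathbb P(T_1>\max\{s,\tau'\})=(1-\tau'^2)/2>0.42$. By \eqref{eq:layers},
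\[
\alg-\tfrac12\optw\ge\bigl(\tfrac78\cdot0.02-\tfrac18\cdot0.12\bigr)X_1\ge0.\qedhere
\]
\end{proof}

\section{Conclusion and future work}

The two benchmarks for SPVT cannot be optimized together, although a comparison-based algorithm comes within $1\%$ of both. Exact strong optimality raises the best weak ratio of comparison-based algorithms to $2e^2/(e^2-1)$, and numerical prices avoid part of this increase.

Two constants remain undetermined. The optimal weak ratio lies in $[1.7629,16/9]$, and the best weak ratio of a strongly optimal algorithm lies in $[1.7817,2]$. Algorithm~\ref{alg:price} uses a single cutoff for closeness, and thresholds that vary with the observed price ratios may narrow the second gap. Our incompatibility proof also relies on a seller of positive price. It is open whether one algorithm can be optimal for both benchmarks when the seller's price is known to be zero.

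\appendix

\section{Proof of Lemma~\ref{lem:cost}}\label{apx:cost}

The numerical values of $a_i$, $a_i'$ and $b_\mu$ in this paper come from the following identities, where $\beta=1-\alpha$:
\begin{align}
\int_\alpha^1(1-t)^{i-1}y(t)\dt&=\frac12\Bigl(\frac{\beta^i}i-\frac{\beta^{i+1}}{i+1}\Bigr)+\frac{\tau^2}2\Bigl(\ln\frac1\alpha-\sum_{j=1}^{i-1}\frac{\beta^j}j\Bigr),\label{eq:closed}\\
b_\mu&=\frac{(1-\tau)^\mu}\mu-\frac{(1-\tau)^{\mu+1}}{\mu+1}-\frac{(1-\theta)^{\mu+1}}{\mu(\mu+1)}-a_\mu .\notag
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Here $\tau=1/3$ and $\theta=7/16$. We have $b_1>0.0029$, so all $b_\mu$ are nonnegative by Lemma~\ref{lem:cross}. Since $\ell_0=0$, we may assume $m\ge1$. Let $g_{m,k}(t)$ be the density of a late award at time $t$ with exactly $k$ relevant buyers so far. Then
\[
\ell_m=\sum_{k=1}^m\int_{\theta_k}^1(1-t)\,g_{m,k}(t)\dt .
\]

There are $\binom mk$ choices for the set of these $k$ buyers. For each choice, an award to the seller requires $k\le11$ and has density at most $t^k(1-t)^{m-k}$. A sale requires the arrival at time $t$ of one of $\min\{k,12\}-1$ specified members of the set, the others having arrived earlier. Each such arrival has density $t^{k-1}(1-t)^{m-k}$. Given the arrival, the item is in stock with probability at most $y(t)$ by Lemma~\ref{lem:basic}, since Algorithm~\ref{alg:late} has it in stock only if the basic rule does. For $2\le k\le9$, this probability is also at most $\frac7{16}t^{-(k-1)}$ by Lemma~\ref{lem:stock}, since $t\ge\theta_k\ge\theta_{k-1}$.

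For $k\le9$, the $k$-th term of $\ell_m$ is therefore at most
\[
J_{m,k}=\binom mk\int_0^{u_k}v^{m-k+1}\Bigl((1-v)^k+\frac{7(k-1)}{16}\Bigr)\dv .
\]
Evaluating these polynomial integrals gives the following table, which proves the lemma for $m\le9$.
\[
\begin{array}{c|ccccccccc}
m&1&2&3&4&5&6&7&8&9\\\hline
10^4\sum_{k\le m}J_{m,k}\ \le&74&58&43&33&27&23&20&18&16\\
10^4\,b_{m+1}\ \ge&80&46&25&13&7&4&0&0&0
\end{array}
\]

Now let $m\ge10$. For $k\le8$, we have
\[
J_{m+1,k}\le\frac{m+1}{m+1-k}\,u_kJ_{m,k}\le(k+1)u_kJ_{m,k}\le J_{m,k}.
\]
So the terms with $k\le8$ contribute at most $\sum_{k\le8}J_{10,k}<0.00003$. For $k\ge9$, we have $\theta_k=81/83$, and $y(t)/t<0.56$ on $[81/83,1]$. Hence
\[
g_{m,k}(t)\le\binom mkt^k(1-t)^{m-k}\max\{1+10\cdot0.56,\ 11\cdot0.56\}=6.6\binom mkt^k(1-t)^{m-k}.
\]
The binomial probabilities sum to at most $1$, so these terms contribute at most $3.3\,(2/83)^2<0.00192$. Thus $\ell_m<0.002$.
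\end{proof}

\end{document}
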